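# Information Gathering with Peers and Private Costs: The Price of Obvious Strategyproofness Is Exponential in the Team Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a collector who buys unverifiable data from providers with private costs. The utility is monotone submodular, and a report can be scored only if its provider is hired with a team of peers. Teams have at most $k$ members. We determine how much utility is lost when hiring must be obviously strategyproof, as posted prices and descending clock auctions are. If the budget bounds the expected total payment, the optimal approximation ratio is $2^{\Theta(k)}$, while a sealed-bid auction attains $4k$. The lower bound holds for every distribution over obviously strategyproof mechanisms. The upper bound is a randomized clock auction that works for all MPH-$k$ valuations. A variant keeps its total price within the budget on every run and has ratio $2^{O(k^2)}$, provided no provider costs more than $1/k$ of the budget. For pairs of peers, both ratios are absolute constants. The auctions do not run in polynomial time.

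## Introduction

Crowdsourced measurements often cannot be compared with a ground truth. Peer prediction rewards a report for its consistency with other reports instead. Radanovic et al. (2018) observed that this changes the problem of choosing whom to hire, since a provider is useful only if a suitable peer is hired too. They formulated it as budgeted submodular maximization with peer-prediction constraints.

Their collector knows what payment will induce effort. In practice only the provider knows her cost, so the collector must

- find out who is willing to work, and at what price;
- hire a set in which everyone has peers;
- pay according to peer scores, within the budget.

Private costs are the subject of budget-feasible mechanism design (Singer 2010). That theory mostly assumes that providers are not complements, and peers are complements by definition.

The format of the auction also matters. Crowd workers may neither trust nor understand a rule that turns sealed bids into payments. A descending clock only asks each worker whether she still accepts the current price. It is *obviously strategyproof* (Li 2017), so she can see that honesty is best without reasoning about anyone else. The difficulty for the collector is that she finds cheap providers only by making low offers. A low offer may permanently drive away the peer that those cheap providers need.

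### Overview of Our Approach

We measure complementarity by the largest number $k$ of providers that must be hired together to score a report. The pairs of Radanovic et al. are the case $k=2$. Our contributions are:

- **An exponential lower bound.** Every randomized obviously strategyproof mechanism loses a factor $2^{\Omega(k)}$ on some instance, even if it may spend $1.1^k$ times the budget in expectation (Theorem 1). Sealed bids lose only $O(k)$ under a budget on the expected payment.
- **A matching clock auction.** It has ratio $2^{O(k)}$ under a budget on the expected payment (Theorem 2 and Corollary 1). The ratio does not depend on the number of providers, their numbers of peers, or the spread of their costs.
- **A hard-budget version.** It has ratio $2^{O(k^2)}$ when every cost is at most $1/k$ of the budget (Corollary 2).

The auction uses a random sample of providers as a stand-in for the costs that it has not yet explored. A plan optimized on a sample can overfit it. We control this by keeping the plan's expensive members hidden among randomly retained providers, which limits the information that the auction's state carries about the sample.

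## Problem Statement

### Set of Providers and the Utility Function

Let $V$ be a set of $n$ providers. The utility $f:2^V\to\mathbb R_{\ge0}$ is public, monotone and submodular, with $f(\emptyset)=0$. Provider $i$ has a private cost $c_i\ge0$ for taking her measurement. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$.

### Peer-Prediction Constraints

A public family of *teams* lists the sets of providers who can score one another. Each team has at most $k$ members. A set is *feasible* if it is a union of teams. Let $\langle S\rangle$ be the union of the teams contained in $S$.

We assume that each member of a team has a score with the following properties when her teammates report accurately. Its expectation is $1$ if she measures and reports accurately. It is at most $1$ if she measures and misreports, and at most $0$ if she does not measure. Scores may be negative.

**Example.** Suppose that signals are finite, their prior is known, and a provider's signal is not independent of her teammates' joint signal. Following Miller, Resnick and Zeckhauser (2005), apply the quadratic scoring rule to the posterior induced by her report. Subtracting the score of the prior and rescaling gives the required score. Teams larger than two arise, for instance, when flows at a junction are constrained only through their sum.

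### Cost of Incentivizing Accuracy

A provider hired at price $p$ receives $p$ times her score. If $p\ge c_i$, accurate work is a best response and her expected payment is $p$. If $p<c_i$, she cannot make a positive expected profit. We therefore identify payments with prices, and take a provider's utility to be her payment minus her cost if she is hired. Reporting is a Bayes–Nash equilibrium, as usual in peer prediction. The stronger incentive properties below concern hiring.

A deterministic *mechanism* is a finite tree. Each internal node asks one provider a question about her cost, and each leaf specifies a feasible set and payments. We require that truthful providers have nonnegative utility. The mechanism is *obviously strategyproof* (OSP) if, at every node, the worst utility the provider can reach by answering truthfully from then on is at least the best she can reach after a different answer. A randomized OSP mechanism is a distribution over deterministic ones.

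In a *clock auction*, each provider faces a nonincreasing price and leaves permanently when she declines it. Winners are chosen among those who remain, and receive their current prices. Clock auctions are OSP (Li 2017; Milgrom and Segal 2020). To *offer* $p$ will mean lowering a provider's price to $p$ if it is currently higher.

### Optimization Problem

Given a budget $B>0$, the benchmark is
$$\mathrm{OPT}=\max\{f(S): S\text{ feasible},\ c(S)\le B\}.$$
A mechanism has *ratio* $\alpha$ if its expected utility is at least $\mathrm{OPT}/\alpha$ for every cost vector. It meets the budget *in expectation* if, for every cost vector, its total payment averaged over its own coins is at most $B$. It meets a *hard* budget if this bound holds on every run.

## Methodology

We first absorb the peer constraints into the objective. We then compare sealed bids with OSP mechanisms, and introduce the relaxed objective that our auction optimizes.

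### Absorbing the Peer Constraints

Let $v(S)=f(\langle S\rangle)$. It suffices to maximize $v$ over all sets and then hire $\langle S\rangle$.

A monotone function $v\ge0$ has *rank $k$* if every set $O$ has a *witness*. This is a family of weights $h(e)\ge0$ on the sets $e\subseteq O$ with $|e|\le k$, such that
$$\sum_e h(e)=v(O),\qquad \sum_{e\subseteq T}h(e)\le v(T)\quad\text{for all }T\subseteq O.$$
We allow $e=\emptyset$. These are the MPH-$k$ valuations of Feige et al. (2015), and rank one gives the XOS valuations. The *degree* of $i$ is $\deg(i)=\sum_{e\ni i}h(e)$. Degrees sum to at most $k\,v(O)$.

**Lemma 1.** *The function $v(S)=f(\langle S\rangle)$ has rank $k$.*

The next statement serves only as a point of comparison, and we claim no novelty for it.

**Proposition 1.** *For valuations of rank $k$, a deterministic truthful sealed-bid auction obtains $\mathrm{OPT}/2$ and pays at most $2kB$. Running it with probability $1/(2k)$ gives ratio $4k$ with the budget met in expectation.*

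### Hardness Result

**Theorem 1.** *Let $k\ge4$, $a=\lfloor k/2\rfloor-1$ and $\beta\ge1$. There is an instance with teams of size at most $k$ and a coverage utility with the following property. Every randomized OSP mechanism whose expected payment is at most $\beta B$ for all costs has, for some costs in $\{0,B/k\}$, expected utility at most*
$$\bigl(3e^{-a/8000}+\beta k\,(0.7)^a\bigr)\,\mathrm{OPT}.$$
*For $\beta\le1.1^k$ this is $2^{-\Omega(k)}\,\mathrm{OPT}$.*

The instance hides a set of cheap providers whose reports need certain guards as peers. The guards can be identified only by locating many cheap providers, and that search drives the guards away.

*Proof.* **Construction.** Let $m$ be a sufficiently large multiple of $8000$. Put $D=m/1000$ and $z=0.45m$. Take a *pool* $[m]$ of providers and $\lceil e^{0.002m}\rceil$ further providers called *keys*. For each key $g$, draw independently a uniform subset $Z_g\subseteq[m]$ and a uniform tuple $w_g\in[m]^a$ of *guards*. With positive probability the following both hold.

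1. For all distinct keys $g,g'$, we have $|Z_g|\ge z$ and $|Z_g\cap Z_{g'}|\le0.3m$.
2. Let $I\subseteq[m]$ have size $D$, and let $Z,J\subseteq I$. The fraction of keys with $Z_g\cap I=Z$ and no guard in $J$ is at most $2\cdot2^{-D}(1-|J|/m)^a$.

Indeed, each condition in (1) fails with probability at most $e^{-0.005m}$ by Hoeffding's inequality. In (2), the expected number of such keys is at least $e^{0.001m}$. The Chernoff bound then makes each of the at most $5^m$ conditions fail with doubly exponentially small probability. Fix a choice satisfying both properties.

For each key $g$ and each $x\in[z]^a$, add a *reporter* $(g,x)$. Her team consists of herself, the key $g$, its guards, and the $x_1$-th, …, $x_a$-th smallest members of $Z_g$. Its size is at most $2a+2\le k$. Let $f(S)$ be the fraction of $x\in[z]^a$ for which $S$ contains some reporter $(g,x)$.

Set $B=k$. Keys cost $1$ and reporters cost $0$. Draw a key $g^*$ uniformly. A pool provider costs $0$ if she belongs to $Z_{g^*}$, and $1$ otherwise. Hiring all teams of $g^*$ costs at most $a+1$, so $\mathrm{OPT}=1$.

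**Consequences of OSP.** Fix a deterministic OSP mechanism, and restrict it to pool costs in $\{0,1\}^m$ with all other costs as above. It becomes a binary tree that asks pool providers for their costs, each at most once on any path. Let $\Pi$ be the total payment. Every hired key is paid at least $1$. So is every hired pool provider who did not answer $0$, since the same leaf is reached when her cost is $1$.

Call a question *fatal* if its provider is never hired after answering $1$. After a non-fatal question, she is paid at least $1$ at some leaf below the answer $1$. OSP then forces a payment of at least $1$ at every leaf below the answer $0$.

Call the answer $1$ to a fatal question, and the answer $0$ to a non-fatal question, *damaging*. Every question has exactly one damaging answer.

**Finding the right team is unlikely.** Let $\mathcal E$ be the event that at least $D$ questions are asked, $\Pi\le D/8$, and all guards of $g^*$ are hired. Consider the nodes at depth $D$.

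By Hoeffding's inequality, at most $2^De^{-D/8}$ of them follow fewer than $D/4$ damaging answers. By (2) with $J=\emptyset$, their total probability is at most $2e^{-D/8}$.

At any other such node, $\mathcal E$ permits at most $D/8$ damaging zeros. Hence a set $J$ of at least $D/8$ providers answered $1$ to fatal questions, and the guards of $g^*$ must avoid $J$. Summing (2) over these nodes gives
$$\Pr[\mathcal E]\le2e^{-D/8}+2e^{-a/8000}.$$

**Other outcomes have little utility.** Suppose that $\Pi\le D/8$ and $\mathcal E$ fails. For $g\ne g^*$, at most $0.3m+\Pi\le0.7z$ members of $Z_g$ are hired. The reporters of $g$ therefore contribute at most $0.7^a$. For $g^*$, either a guard is missing and its reporters contribute nothing, or fewer than $D$ questions were asked. In the latter case at most $D+\Pi\le0.7z$ pool providers are hired, and the same bound applies.

At most $\Pi$ keys are hired. Thus in all cases the utility is at most
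$$\mathbf 1[\Pi>D/8]+\mathbf 1[\mathcal E]+0.7^a\,\Pi.$$
Average over $g^*$ and the mechanism's coins, using $\mathbb E\Pi\le\beta k$. The result is at most
$$8\beta k/D+2e^{-D/8}+2e^{-a/8000}+\beta k\,(0.7)^a.$$
For large $m$ the first two terms sum to at most $e^{-a/8000}$. Some value of $g^*$ gives the claim. ∎

### Relaxed Optimization Problem

Let $u\ge0$ be any set function, measured in units of money. For a set $S$ with weights $d_i\ge0$, define its *robust value*
$$\rho(S,d)=\min_{T\subseteq S}\bigl[u(T)+d(S\setminus T)\bigr].$$
Then $\rho(S,d)\le u(S)$, and deleting a subset $R$ from $S$ lowers $\rho$ by at most $d(R)$.

Fix $\Delta>0$, $K\ge2$ and an offset $\theta\in[0,1)$. Use the prices
$$p_j=\Delta K^{\theta+1-j}\quad(1\le j\le L),\qquad L=\lceil\log_K n\rceil+2,$$
and put $p_{L+1}=0$. Thus $p_1\ge\Delta$ and $p_L\le\Delta/n$.

A *plan* $\sigma$ consists of a set $S$ and, for each $i\in S$, a *level* $\ell_i\in[L]$ and a weight $d_i\in[p_{\ell_i+1},p_{\ell_i}]$. We require $d(S)\le\Delta$, and $c_i\le p_{\ell_i}$ for every $i\in S$. Its *score at time $t$* is
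$$\Phi_t(\sigma)=\rho(S,d)-3\sum_{i\in S}\ \sum_{j=t+1}^{L}\min\{p_j,\ d_i^2/p_j\}.$$
The subtracted term is a reserve against future overfitting. It is released as the clock descends, and is zero at time $L$.

The following consequence of an inequality of Maurey bounds the overfitting. Here $\mathrm{KL}$ is relative entropy in nats.

**Lemma 2.** *Let $\mu$ be uniform on $\{0,1\}^Q$ and let $p>0$. For a bounded family of affine functions $A_\sigma(x)=b_\sigma+\langle a_\sigma,x\rangle$, put*
$$F=\sup_\sigma A_\sigma,\qquad F^-=\sup_\sigma\bigl(A_\sigma-\|a_\sigma\|_2^2/p\bigr).$$
*For all distributions $\nu,\nu'$ on $\{0,1\}^Q$,*
$$\mathbb E_\nu F^-\le\mathbb E_{\nu'}F+p\,\mathrm{KL}(\nu\|\mu)+p\,\mathrm{KL}(\nu'\|\mu).$$

## Algorithm

In ScoutClock, each provider is a *scout*, is *free*, or is *parked* at some level. Scouts reveal which prices they accept and are never hired. Free providers follow the descending price, and parked providers keep their current price. These labels continue to be updated after a provider has left the auction.

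**Algorithm 1: ScoutClock$(u,\Delta,K)$**

1. Draw $\theta$ uniformly. Independently make each provider a scout, free, or parked at level $0$, each with probability $1/3$.
2. Offer $p_1,\dots,p_L$ in turn to the scouts.
3. For $t=1,\dots,L$:
   1. Offer $p_t$ to the free providers.
   2. Choose $\sigma_t$ to maximize $\Phi_t$, with fixed tie-breaking, among the plans in which:
      - members of level $j<t$ are parked at level $j$;
      - members of level $t$ are free;
      - members of level greater than $t$ are scouts.
   3. Park all free providers at level $t$.
   4. Independently free each parked provider outside $\sigma_t$ with probability $1/2$.
4. Hire the members of $\sigma_L$.

Step 3.2 uses only answers already received, since each potential member has been offered the price of her level. The maximum exists by compactness. The plan $\sigma_L$ contains no scouts, and each member is still present at a price of at most $p_{\ell_i}$.

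The complete auction first estimates the exchange rate between utility and money. Its parameters are
$$y=2k^2,\quad \varepsilon=\tfrac14\,12^{-k},\quad M=(y+2)B,\quad \Delta=(k+1)M,\quad K=e^{12(k+1)}.$$

**Algorithm 2: PeerClock$(v,B)$**

1. Offer $B$ to everyone. Let $V'$ be the set that accepts.
2. Put each member of $V'$ in a sample $A$ independently with probability $1/2$. Lower the sample's prices in steps of $B/n$. This reveals $\hat c_i$, the cost rounded up to a multiple of $B/n$, for each $i\in A$.
3. Compute
$$\widehat W=\max\{v(T\cup Y):T\subseteq A,\ \hat c(T)\le2B,\ Y\subseteq V',\ |Y|\le2y\}.$$
If $\widehat W=0$, stop.
4. Run ScoutClock$(\lambda v,\Delta,K)$ on $V'\setminus A$, where $\lambda=3^kM/(\varepsilon\widehat W)$.

### Analysis

The main step holds for an arbitrary objective. Up to a small loss, ScoutClock buys as much robust value as its scouts contain.

**Lemma 3.** *Let $R$ be the set of scouts. ScoutClock pays at most $(K+1)\Delta$, and its output $S_L$ satisfies*
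$$\mathbb E\,u(S_L)\ \ge\ \mathbb E_R\max\Bigl\{\rho(S,d)-\frac{6\,d(S)}{\ln K}\ :\ S\subseteq R,\ \ d_i\ge c_i\ \forall i\in S,\ \ d(S)\le\Delta\Bigr\}.$$

**Theorem 2.** *For every valuation of rank $k$ and all costs, PeerClock is a clock auction that pays at most $\beta_kB$ on every run and has expected value at least $\mathrm{OPT}/\alpha_k$, where*
$$\alpha_k=128\cdot5184^k,\qquad \beta_k=(e^{12(k+1)}+1)(k+1)(2k^2+2).$$

*Proof (Sketch).* With probability $2^{-O(k)}$, the estimate $\widehat W$ is accurate within a factor $2^{O(k)}$ and the scouts contain a $2^{-O(k)}$ fraction of a witness. Giving each of these scouts her cost plus her rescaled degree as a weight produces large robust value. Lemma 3 transfers that value to providers who can be hired. The appendix contains the full proof. ∎

Running PeerClock with probability $1/\beta_k$ meets the budget in expectation. Together with Lemma 1 and Theorem 1, this gives our main conclusion.

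**Corollary 1.** *For monotone submodular utilities and teams of size at most $k$, the optimal ratio of randomized OSP mechanisms that meet the budget in expectation is $2^{\Theta(k)}$. A clock auction attains this bound.*

### Meeting the Budget on Every Run

A collector may be unable to overspend even occasionally. This can be avoided if she can afford any $k$ providers. For pairs, the condition is that nobody costs more than half the budget.

**Corollary 2.** *For valuations of rank $k$, there is a randomized clock auction that meets a hard budget and has ratio $2^{O(k^2)}$ whenever all costs are at most $B/k$.*

The costs in Theorem 1 satisfy this condition, so the lower bound $2^{\Omega(k)}$ applies here too.

## Related Work

**Information elicitation.** The closest model is that of Radanovic et al. (2018). They consider pairs, known payments and scoring against the best selected peer, and give polynomial-time algorithms whose guarantees depend on the degree and the payment range. We instead scale each score to a price discovered by an auction, so our ratios are not directly comparable with theirs. Ghosh et al. (2014) buy unverifiable data from participants with private costs. Chen, Shen and Zheng (2020) design peer payments within a budget. Singla and Krause (2013) study budget-feasible recruitment for community sensing without peer constraints.

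**Budget-feasible and clock auctions.** Singer (2010) introduced budget feasibility and showed that complementarities can rule out good approximations. Constant sealed-bid ratios are known for XOS valuations (Bei et al. 2012) and for subadditive valuations (see Neogi, Pashkovich and Swamy 2025). Balkanski et al. (2022) give clock auctions with a constant ratio for submodular valuations, and ratio $O(\log n/\log\log n)$ for subadditive ones. The latter is the best published clock guarantee we know even at rank one, and it does not cover complements. For welfare maximization without a budget, clock and OSP mechanisms are studied by Feldman et al. (2022) and in arXiv:2612.15114 and arXiv:2612.30975.

**Techniques.** Estimating the optimum from a sample follows Bei et al., and setting aside the current solution while other prices fall appears in Balkanski et al. Hiding a set inside a random set is the planting idea behind proofs of the spread lemma (Mossel et al. 2022). Bounding selection bias by information is due to Russo and Zou (2016), among others. Our one-provider-at-a-time exchange resembles the proof of the van den Berg–Kesten inequality. We recall the product objective used for Proposition 1 from recent work on budget-feasible mechanisms and compensation design, for which we cannot give a precise reference.

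## Conclusion

Under a budget on the expected payment, obviously strategyproof hiring with peer teams of size $k$ has optimal ratio $2^{\Theta(k)}$, against $O(k)$ for sealed bids. The loss is constant for any fixed team size, whatever the size of the market.

Our constants are large, and the auctions solve their optimization steps exactly. We have not obtained a constant ratio in polynomial time, even for pairs. For hard budgets, a gap remains between $2^{\Omega(k)}$ and $2^{O(k^2)}$.

## Appendix

### Proof of Lemma 1

Fix $O$ and list $\langle O\rangle$ as $i_1,\dots,i_r$. For each $j$, choose a team $e_j\subseteq O$ containing $i_j$, and add the marginal value $f(i_j\mid\{i_1,\dots,i_{j-1}\})$ to $h(e_j)$. The total weight is $v(O)$.

For $T\subseteq O$, the set $I=\{i_j:e_j\subseteq T\}$ lies in $\langle T\rangle$. Submodularity and monotonicity give $\sum_{e\subseteq T}h(e)\le f(I)\le v(T)$. ∎

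### Proof of Proposition 1

Discard bids of at least $2B$. With fixed tie-breaking, choose $S$ to maximize
$$v(S)\prod_{i\in S}\bigl(1-b_i/(2B)\bigr).$$
Hire nobody if the maximum is zero. In the team model, hire only $\langle S\rangle$.

Lowering the bid of a member of $S$ increases the objective of all sets containing her by the same factor, so it leaves $S$ unchanged. The rule is therefore monotone, and paying threshold bids makes it truthful.

If $i$ still wins with bid $b$, comparison with $S\setminus\{i\}$ gives $v(S)(1-b/(2B))\ge v(S\setminus\{i\})$. Her threshold is thus at most $2B\deg(i)/v(S)$, with degrees taken in a witness for $S$. These bounds sum to at most $2kB$.

Finally, for an optimal set $O$, the objective is at least $v(O)(1-c(O)/(2B))\ge\mathrm{OPT}/2$. ∎

### Proof of Lemma 2

We use Maurey's (1991) convex infimum-convolution inequality. If $\mu$ is a product probability measure on $[0,1]^Q$ and $\varphi:\mathbb R^Q\to\mathbb R$ is convex, then
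$$\mathbb E_\mu e^{\tilde\varphi}\cdot\mathbb E_\mu e^{-\varphi}\le1,\qquad\text{where }\ \tilde\varphi(x)=\inf_{x'}\bigl[\varphi(x')+\|x-x'\|_2^2/4\bigr].$$

Take $\varphi=F/p$. Since $\inf_z[\langle a,z\rangle+\|z\|^2/4]=-\|a\|^2$, we have $\tilde\varphi\ge F^-/p$. Hence
$$\ln\mathbb E_\mu e^{F^-/p}+\ln\mathbb E_\mu e^{-F/p}\le0.$$
Apply the entropy inequality $\ln\mathbb E_\mu e^\psi\ge\mathbb E_\nu\psi-\mathrm{KL}(\nu\|\mu)$ to the first term with $\nu$, and to the second with $\nu'$. ∎

### Proof of Lemma 3

A member of level $j<L$ is paid at most $p_j=Kp_{j+1}\le Kd_i$. Members of level $L$ receive at most $np_L\le\Delta$ in total. This proves the payment bound.

Fix the costs and $\theta$. Let $s_t$ be the vector of labels after round $t$, with $s_0$ the initial labels. Let $\sigma_0$ maximize $\Phi_0$ among plans consisting of scouts. Let $N_t$ be the number of members of $\sigma_t$ whose level is at most $t$, so $N_0=0$.

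**Step 1: the labels carry little information.** Define a reference process in which step 3.4 applies to every parked provider, including members of $\sigma_t$. Its labels are independent across providers. At every time, each provider is a scout with probability $1/3$ and free with probability $1/3$.

In round $r$, the actual process differs only by fixing $N_r$ fair coins, which are determined by $s_{r-1}$. By the chain rule and data processing, the relative entropy of $s_t$ from its reference law is at most
$$\kappa_t=\ln2\sum_{r\le t}\mathbb EN_r.$$

Fix $0\le t<L$. Let $H$ record who is parked in $s_t$, and at which levels. Let $Q$ be the set of remaining providers, and let $x\in\{0,1\}^Q$ indicate which of them are scouts. Given $H$, the reference law of $x$ is the uniform law $\mu$. Write $\nu_H$ for its actual law. The chain rule gives
$$\mathbb E_H\,\mathrm{KL}(\nu_H\|\mu)\le\kappa_t.\tag{1}$$

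**Step 2: two optimization problems.** Fix $H$ and put $p=p_{t+1}$. For $r\in\{0,1,2\}$, define
$$q(\sigma)=\sum_{i:\ell_i>t}d_i^2/p,\qquad \psi_r=\Phi_{t+1}-rq.$$
Deleting members from a plan lowers $\psi_r$ by at most their total weight, since all subtracted terms are nonnegative and additive.

Let $\mathcal P$ be the plans whose members of level $j\le t$ are parked at level $j$, and whose other members lie in $Q$. Define two maxima of $\psi_r$ over $\mathcal P$:

- $\mathrm{Old}_r(x)$ requires all members of level greater than $t$ to be scouts.
- $\mathrm{New}_r(x)$ requires members of level $t+1$ to be free, and members of level greater than $t+1$ to be scouts.

By the choice in step 3.2, $\mathrm{New}_0(x)=\Phi_{t+1}(\sigma_{t+1})$. Step 3.4 does not free members of $\sigma_t$, so $\mathrm{Old}_2(x)\ge\psi_2(\sigma_t)$.

Both maxima have the form required by Lemma 2. For $\sigma\in\mathcal P$, let $A_\sigma(x)$ be $\psi_r(\sigma)$ minus the total weight of its members in $Q$ whose labels violate the requirement. This is affine in $x$, and its coefficient vector has squared norm $p\,q(\sigma)$. Deleting the violating members shows that $\sup_\sigma A_\sigma$ equals the corresponding maximum. Passing from $F$ to $F^-$ replaces $r$ by $r+1$. Lemma 2 therefore gives
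$$\mathbb E_{\nu_H}\mathrm{New}_0\ge\mathbb E_\mu\mathrm{New}_1-p\,\mathrm{KL}(\nu_H\|\mu),\tag{2}$$
$$\mathbb E_\mu\mathrm{Old}_1\ge\mathbb E_{\nu_H}\mathrm{Old}_2-p\,\mathrm{KL}(\nu_H\|\mu).\tag{3}$$

**Step 3: free providers can replace scouts.** We claim that
$$\mathbb E_\mu\mathrm{New}_1\ge\mathbb E_\mu\mathrm{Old}_1.\tag{4}$$
Change the requirement for level $t+1$ from "scout" to "free" one provider at a time. When changing it for $i$, fix all other labels. Among plans that meet the current requirements for everyone else, let

- $a$ be the best value of $\psi_1$ without $i$;
- $b$ be the best value with $i$ at level $t+1$;
- $b'$ be the best value with $i$ at a level greater than $t+1$.

A maximum over no plans is $-\infty$. Averaging over the label of $i$ gives $\frac12[\max(a,b,b')+a]$ before the change, and $\frac12[\max(a,b')+\max(a,b)]$ after it. The second quantity is at least the first, which proves (4).

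**Step 4: the reserve pays for the losses.** Combining (1)–(4),
$$\mathbb E\,\Phi_{t+1}(\sigma_{t+1})\ge\mathbb E\bigl[\Phi_{t+1}(\sigma_t)-2q(\sigma_t)\bigr]-2p_{t+1}\kappa_t.$$
Members of level at most $t$ have $d_i\ge p_{t+1}$, and the others have $d_i\le p_{t+1}$. Hence
$$\Phi_{t+1}(\sigma_t)=\Phi_t(\sigma_t)+3q(\sigma_t)+3p_{t+1}N_t,$$
and consequently
$$\mathbb E\,\Phi_{t+1}(\sigma_{t+1})\ge\mathbb E\,\Phi_t(\sigma_t)+3p_{t+1}\mathbb EN_t-2p_{t+1}\kappa_t.$$
Since $K\ge2$,
$$\sum_{t<L}2p_{t+1}\kappa_t=2\ln2\sum_{r<L}\mathbb EN_r\sum_{t=r}^{L-1}p_{t+1}\le4\ln2\sum_{r<L}p_{r+1}\mathbb EN_r.$$
As $4\ln2<3$, summing over $t$ yields
$$\mathbb E\,u(S_L)\ge\mathbb E\,\Phi_L(\sigma_L)\ge\mathbb E\,\Phi_0(\sigma_0).$$

**Step 5: averaging the offset.** Fix $R$ and a pair $(S,d)$ allowed in the lemma. For every $\theta$, assigning levels according to the weights makes it a plan consisting of scouts. For each weight $d_i$,
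$$\mathbb E_\theta\sum_{j=1}^L\min\{p_j,d_i^2/p_j\}\le\frac1{\ln K}\int_0^\infty\min\{p,d_i^2/p\}\,\frac{dp}{p}=\frac{2d_i}{\ln K}.$$
Thus $\mathbb E_\theta\Phi_0(\sigma_0)\ge\rho(S,d)-6d(S)/\ln K$. Maximize over $(S,d)$ and average over $R$. ∎

### Proof of Theorem 2

Prices only decrease, and Lemma 3 bounds the payment by $(K+1)\Delta=\beta_kB$. Define
$$W=\max\{v(T\cup Y):T,Y\subseteq V',\ \hat c(T)\le2B,\ |Y|\le y\}.$$
Rounding adds at most $B$ to the cost of any set, so $W\ge\mathrm{OPT}$. Assume $W>0$.

**The estimate is never too large.** Take a pair $(T,Y)$ attaining $\widehat W$, and a witness for its union. If $|Y|>y$, retain a uniformly random $y$-element subset of $Y$. Any $k$ or fewer specified members are retained with probability at least
$$\prod_{j<k}\frac{y-j}{2y-j}\ge3^{-k}.$$
The witness then gives $\widehat W\le3^kW$. If $|Y|\le y$, this bound is immediate.

**The sample and the scouts are sometimes both valuable.** Let $O=T\cup Y$ attain $W$, with witness $h$. Then $c(O)\le M$. Let $Y^*$ consist of $Y$ and all providers of degree greater than $W/(2k)$. There are at most $2k^2$ of the latter, so $|Y^*|\le2y$.

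Each member of $V'$ independently belongs to $A$ with probability $1/2$, or to the scouts $R$ with probability $1/6$. Put
$$W_A=\sum_{e:\ e\setminus Y^*\subseteq A}h(e),\qquad W_R=\sum_{e\subseteq R}h(e).$$
The pair $(T\cap A,Y^*)$ shows that $\widehat W\ge W_A$.

For each $e$, the sets $e'$ that meet $e\setminus Y^*$ have total weight at most $W/2$. For every other $e'$, the events $e\setminus Y^*\subseteq A$ and $e'\subseteq R$ hold together with probability at least $12^{-k}$. Hence
$$\mathbb E[W_AW_R]\ge\tfrac12\,12^{-k}W^2=2\varepsilon W^2.$$
Both variables are at most $W$, so $W_AW_R\ge\varepsilon W^2$ with probability at least $\varepsilon$. On this *good event*, both are at least $\varepsilon W$.

**Applying Lemma 3.** On the good event,
$$M/\lambda=\varepsilon3^{-k}\widehat W\le\varepsilon W\le W_R.$$
Let $S=O\cap R$, and put $h'(e)=Mh(e)/W_R$ for $e\subseteq S$. These weights sum to $M$, and $\sum_{e\subseteq T'}h'(e)\le\lambda v(T')$ for every $T'\subseteq S$. Set
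$$d_i=c_i+\sum_{e\ni i}h'(e).$$
Then $d(S)\le(k+1)M=\Delta$. Every $e$ either lies in $T'$ or meets $S\setminus T'$, so $\rho(S,d)\ge M$. Also $6d(S)/\ln K\le M/2$.

The maximum in Lemma 3 is therefore at least $M/2$ on the good event. It is always nonnegative, because the empty set is allowed. On the good event we also have $M/\lambda\ge\varepsilon^23^{-k}W$. Apply Lemma 3 conditionally on $A$, which determines $\lambda$, and then average. The expected value is at least
$$\varepsilon\cdot\tfrac12\,\varepsilon^23^{-k}W=W/\alpha_k.\qquad∎$$

### Proof of Corollary 2

Offer $B/k$ to everyone, and consider only those who accept. With probability $1/2$, hire the best set of at most $k$ providers.

Otherwise, independently make each provider an *anchor* with probability $1/2$. On the remaining providers, run PeerClock with budget $B'=B/(k\beta_k)$ and valuation
$$v'(S)=\max\{v(S\cup Y):Y\text{ is a set of at most }k-1\text{ anchors}\}.$$
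Hire its output together with a maximizing $Y$. The function $v'$ has rank $k$: take a witness for $S\cup Y$ and replace each $e$ by $e\setminus Y$. The total payment is at most $B/k+(k-1)B/k=B$.

Let $O$ be optimal, with witness $h$, and put $b=B'/k$. Call a provider *expensive* if she costs more than $b$. Put each expensive member of $O$ in a group of her own. Pack the others into groups of cost at most $b$, merging groups whenever possible. Any two groups then cost more than $b$ together, so there are at most $G=2k^2\beta_k+1$ groups.

Every $e$ meets at most $k$ groups. Some union $O'$ of at most $k$ groups therefore contains witness weight at least $\mathrm{OPT}/G^k$.

If $O'$ contains $k$ expensive providers, then $|O'|=k$ and the first branch obtains at least this value. Otherwise it contains at most $k-1$ expensive providers, and its other members cost at most $B'$ in total. For each $e\subseteq O'$, with probability at least $2^{-k}$ all its expensive members are anchors and none of its other members is. The expected optimum of $v'$ with budget $B'$ is thus at least $\mathrm{OPT}/(2G)^k$.

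By Theorem 2, the ratio is at most $2\alpha_k(2G)^k=2^{O(k^2)}$. ∎
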